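# When Are Stable Rankings Proportional? A Characterization of Diversity in Rank Refinement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DAIM algorithm of Yadav and Rajkumar re-sorts the nodes of a network until the ranking is stable. It sees no community labels, yet in experiments its top nodes tend to reflect the communities. We determine when this must happen, for large undirected networks with in-degree influence probabilities. In a stochastic block model with a positive definite connection matrix, *every* stable ranking represents every community proportionally. For the closely related property of equal exposure, positive semidefiniteness is necessary and sufficient. This characterization extends to all latent spaces of zero length, and fails on circles of arbitrarily small length. A peeling algorithm restores the guarantee for every geometry. We also show that IMRank is never proportional when expected degrees differ, and we compute the influence that proportionality costs at small budgets.

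## 1 INTRODUCTION

Rank refinement [16] scores the nodes of a graph using the current ranking, sorts them by score, and repeats. Its instance DAIM(λ) mixes two scores: how hard a node is to influence from above (*resistance*) and how much it influences the nodes below (*capacity*). On block models, the experiments in [16] show that weighting resistance more heavily brings the seed set closer to the composition of the population, at a cost of at most 10% of the influence.

The theory in [16] establishes convergence but does not describe the limit. The limit depends on the start, and any stable ranking is a possible output. Stability is also a weak condition. It requires the scores to be in order, and it does not require any node to be the best candidate for its position. This leads to our question: *can a stable ranking be segregated, or does stability alone force proportional representation?*

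The answer depends on two features of the network. The first is whether its connection kernel is positive semidefinite. The second is geometric. With discrete communities, a positive definite kernel excludes segregation. With communities that blend into one another along a curve, it does not.

### 1.1 Summary of Contributions

1. For latent spaces of zero length, all stable rankings for all fixed λ > 0 give equal exposure if and only if the kernel is positive semidefinite. If it is positive definite, they are all proportional (Theorem 5.3).
2. For such positive definite kernels with unequal degrees, proportionality holds exactly when $\lambda d_{\max}\to\infty$. This excludes IMRank (Corollary 5.5).
3. In a positive definite block model with degrees of order $\Delta$, every community is within $O(n\Delta^{-1/3})$ seeds of its quota at every budget. On the expected graph it is within $O(1)$ seeds (Theorem 5.6).
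4. Zero length cannot be relaxed to any positive length. However, we can always compute one stable ranking that has the guarantee (Theorems 6.1 and 6.2).
5. At small budgets, proportional rankings keep a fraction $\sqrt{\text{mean degree}/\text{maximum degree}}$ of the optimal influence (Theorem 7.1).

## 2 RELATED WORK

One line of work makes influence maximization [8] fair by using group labels or a fitted model. Tsang et al. [15] impose group constraints and show that their price can be unbounded. Mesner et al. [13] optimize the seed allocation in a fitted block model.

A second line avoids labels. Liu et al. [10] optimize a fairness measure derived from the network. Papasotiropoulos et al. [14] prove proportionality axioms for election-based rules. Their axioms are phrased in terms of reachability, so they do not constrain how seeds are divided among the communities of a connected undirected graph. That is the case treated here.

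A third line proves equidistribution for greedy energy sequences [3, 11], kernel herding [4] and their analogues on graphs [6]. There each new point must have minimal, or at most average, potential. Stability imposes neither condition. We borrow the expansion of a kernel energy from this literature. What takes the place of the greedy choice is a Sard-type argument, Lemma 4.2.

The closest works are IMRank [5] and DAIM [16]. Both prove convergence and assess the resulting rankings by experiment. We know of no earlier representation guarantee for their fixed points. Our converse adapts the prefix potential of [5], and our rescaling argument follows the fluid limit method of queueing theory [7].

## 3 PRELIMINARIES

Let $G$ be a simple undirected graph on $[n]$ with adjacency matrix $A$ and degrees $d_i\ge2$. Put $\mathrm{vol}(S)=\sum_{i\in S}d_i$. We use the independent cascade model with $P_{ij}=A_{ij}/d_j$, as in the block model experiments of [16].

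For a ranking $\sigma$, let $B(i)=\{j:\sigma(j)<\sigma(i)\}$, $t_i=\sigma(i)/n$ and $S(t)=\{i:t_i\le t\}$. The *exposure* $e_i(t)=\sum_{j\in S(t)}P_{ji}$ is the fraction of the neighbours of $i$ that lie in $S(t)$.

### 3.1 The DAIM Algorithm

Define
$$r_i=\prod_{j\in B(i)}(1-P_{ji}),\qquad T_{ij}=\mathbf 1[i\in B(j)]\,P_{ij}\prod_{l\in B(i)}(1-P_{lj}),\qquad m=\mathbf 1+Tm .$$
In last-to-first allocation [5], $m_i$ is the score that node $i$ holds when its turn arrives. Its resistance is $r_i$ and its capacity is $r_i(m_i-1)$. For $\lambda\in(0,1]$, the DAIM score divided by $\lambda d_{\max}$ is therefore
$$\mathbf s_i=r_i\Big(1+\frac{m_i-1}{\beta}\Big),\qquad \beta=\frac{\lambda d_{\max}}{1-\lambda}\in(0,\infty].$$
IMRank is the case $\beta=1$. (We follow the text of [16]. Its pseudocode also counts $r_i$ in the capacity, which only replaces $\beta$ by $\beta+1$.)

One round sorts by decreasing score, with smaller indices first among ties. A ranking is *stable* if a round leaves it unchanged.

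Since $1-p\ge4^{-p}$ on $[0,1/2]$, we have $r_j\ge1/4$. Column $j$ of $T$ sums to $1-r_j\le3/4$, so
$$\|(I-T)^{-1}\|_{1\to1}\le4,\qquad \sum_i m_i\le4n.\tag{1}$$
Expanding logarithms gives $-\log r_i=e_i(t_i)+O(1/d_i)$ and
$$-\log \mathbf s_i=e_i(t_i)+O(1/d_i+m_i/\beta).\tag{2}$$

**Lemma 3.1.** *Fix a set $R$ and an ordering of its complement, placed below $R$. Let $\hat{\mathbf s}_i(R)$ and $\hat m_i(R)$ be the values of $\mathbf s_i$ and $m_i$ when $i$ is last in $R$. They do not depend on the order of $R\setminus\{i\}$. Every ordering of $R$ has $\mathbf s_i\ge\hat{\mathbf s}_i(R)$ and $m_i\ge\hat m_i(R)$.*

*Proof.* For $j\notin R$, $m_j$ does not depend on the order of $R$. The numbers $r_i$ and $T_{ij}$, $j\notin R$, depend only on $B(i)$ and are smallest when $B(i)=R\setminus\{i\}$. The terms of $m_i$ with $j\in R$ are nonnegative, and they vanish when $i$ is last. □

This is the monotonicity behind the convergence theorem of [16]. Once the positions below $R$ stop changing, the last node of $R$ can be replaced only by a node with lexicographically smaller $(\hat{\mathbf s}_i(R),-i)$. So that position stops changing too, and by induction DAIM halts.

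### 3.2 Networks with Latent Types

Let $X$ be a compact metric space of *types*, with a probability measure $\mu$ of full support. Let $K:X^2\to(0,\infty)$ be continuous and symmetric. Put
$$D(x)=\int K(x,y)\,d\mu(y),\qquad \bar D=\int D\,d\mu,\qquad W(x,y)=\frac{K(x,y)}{D(x)}.$$
The *energy* of a finite signed measure $\nu$ is $\mathcal E(\nu)=\iint K\,d\nu\,d\nu$. The kernel is *positive semidefinite* (PSD) if $\mathcal E\ge0$. It is *positive definite* (PD) if $\mathcal E(\nu)>0$ for all $\nu\ne0$.

**Definition 3.2.** Graphs $G_n$ on $[n]$ *have kernel $K$* if there are types $x_1,\dots,x_n$, depending on $n$, and scales $\Delta=\Delta_n\to\infty$ such that:

- (A1) $\frac1n\sum_i\delta_{x_i}\to\mu$ weakly;
- (A2) $\max_i|d_i/\Delta-D(x_i)|\to0$;
- (A3) $\max_{S,S'}\big|\sum_{i\in S,\,j\in S'}\big(A_{ij}-\frac\Delta nK(x_i,x_j)\big)\big|=o(n\Delta)$.

Condition (A3) is the usual cut-norm convergence [1]. Suppose (A1) holds and edges are drawn independently with probabilities $\Delta K(x_i,x_j)/n$, where $\Delta\gg\log n$. Then (A2) and (A3) hold almost surely, by Chernoff and union bounds. Finite $X$ gives the stochastic block model, with communities $V_c=\{i:x_i=c\}$.

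**Definition 3.3.** The *profile* of a type $x$ is the function $W(x,\cdot)$. The *length* of $K$ is the one-dimensional Hausdorff measure of the set of profiles in the supremum norm. Zero length means that the profiles can be covered by countably many sets of arbitrarily small total diameter.

Block models have zero length. So do degree-corrected block models with weights in a compact subset of $(0,\infty)$, because a node's weight cancels from its profile. Lipschitz kernels on spaces of Hausdorff dimension below one are further examples.

**Definition 3.4.** For rankings $\sigma_n$ of $G_n$, let $\gamma^n=\frac1n\sum_i\delta_{(x_i,t_i)}$. The sequence is *proportional* if $\gamma^n\to\mu\otimes\mathrm{Leb}$ weakly. It is *balanced* if
$$\sup_t\ \frac1n\sum_i\Big|e_i(t)-\frac{\mathrm{vol}(S(t))}{\mathrm{vol}([n])}\Big|\to0 .$$

Proportionality says that every prefix has the composition of the population, up to $o(n)$ nodes. Balance says that almost all nodes are almost equally exposed to each prefix.

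## 4 RIGIDITY OF STABLE SCHEDULES

We first study the limits of rankings.

**Definition 4.1.** A *schedule* is a probability measure $\gamma=\gamma_t(dx)\,dt$ on $X\times[0,1]$ with marginals $\mu$ and Lebesgue measure. Put
$$u(x,t)=\int_0^t\!\!\int W(x,y)\,\gamma_s(dy)\,ds,\qquad \ell(t)=\frac1{\bar D}\int_0^t\!\!\int D\,d\gamma_s\,ds .$$
The schedule is *balanced* if $u(x,t)=\ell(t)$ everywhere. It is *stable* if there is a nondecreasing $\theta:[0,1]\to[0,1]$ with $u(x,t)=\theta(t)$ for $\gamma$-almost every $(x,t)$.

Both $u(x,\cdot)$ and $\ell$ are Lipschitz and increase from 0 to 1, and $\ell'$ is bounded away from zero. For almost every $t$, the identity $\partial_tu(x,t)=\int W(x,y)\,\gamma_t(dy)$ holds for all $x$ at once. To see this, differentiate for a countable dense set of $x$ and use the uniform continuity of $W$.

Stability says that a type is ranked only when its exposure meets the threshold $\theta$. Zero length forces the two to meet tangentially.

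**Lemma 4.2.** *If $K$ has zero length and $\gamma$ is stable, then $\partial_tu(x,t)=\theta'(t)$ for $\gamma$-almost every $(x,t)$.*

*Proof.* Let $h(x,t)=u(x,t)-\theta(t)$. For a positive integer $q$, let $Z_q$ be the set of $(x,t)$ such that $h(x,t)=0$ and
$$|h(x,s)|\ge|s-t|/q\quad\text{for all } s\in[0,1]\text{ with }|s-t|\le1/q .$$
If $(x,t),(x',t')\in Z_q$ and $|t-t'|\le1/q$, then
$$|t-t'|/q\le|h(x,t')|=|u(x,t')-u(x',t')|\le\|W(x,\cdot)-W(x',\cdot)\|_\infty .$$
Fix a time interval of length $1/q$. By this inequality, a cover of the profiles with total diameter $\varepsilon$ gives a cover of the times of $Z_q$ in that interval with total diameter at most $q\varepsilon$. Hence the times occurring in $\bigcup_qZ_q$ form a null set.

If $h(x,t)=0$ and $h(x,\cdot)$ has a nonzero derivative at $t$, then $(x,t)\in Z_q$ for large $q$. Now $h=0$ holds $\gamma$-almost everywhere, and $\theta$ is differentiable at almost every time. The lemma follows. □

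**Theorem 4.3.** *Let $K$ be PSD. A stable schedule with $\partial_tu\le\theta'$ $\gamma$-almost everywhere is balanced. If $K$ is PD, the only balanced schedule is $\mu\otimes\mathrm{Leb}$.*

*Proof.* For almost every $t$,
$$\mathcal E(\gamma_t)=\int D(x)\,\partial_tu(x,t)\,\gamma_t(dx)\le\bar D\,\ell'\theta' .$$
Also $\iint K\,d\gamma_t\,d\mu=\bar D\ell'$ and $\mathcal E(\mu)=\bar D$. So the measure $\nu_t=\gamma_t-\ell'(t)\mu$ satisfies
$$0\le\mathcal E(\nu_t)\le\bar D\,\ell'\,(\theta'-\ell').\tag{3}$$
Thus $\theta'\ge\ell'$ almost everywhere. But $\int_0^1\theta'\le1=\int_0^1\ell'$, so $\theta'=\ell'$ and $\mathcal E(\nu_t)=0$ for almost every $t$.

The Cauchy–Schwarz inequality for $\mathcal E$, applied to $\nu_t$ and $\delta_x$, gives $\int K(x,y)\,\nu_t(dy)=0$ for every $x$. This says that $\partial_tu(x,t)=\ell'(t)$, so $\gamma$ is balanced.

Conversely, balance gives $\int K(x,y)\,\nu_t(dy)=0$ for all $x$, and so $\mathcal E(\nu_t)=0$. If $K$ is PD, then $\nu_t=0$. Comparing total masses gives $\gamma_t=\mu$. □

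## 5 DAIM AND IMRANK: WHEN STABILITY FORCES DIVERSITY

From now on $G_n$ has kernel $K$, and $\lambda$ may depend on $n$. Any fixed $\lambda>0$ gives $\beta\to\infty$. By compactness and (A1), every subsequence of $\gamma^n$ has a further subsequence that converges to a schedule.

### 5.1 The Characterization

**Lemma 5.1.** *Suppose $\gamma^n\to\gamma$. For every continuous $g\ge0$ on $X\times[0,1]$,*
$$\frac1n\sum_i\sup_t\Big|\frac1\Delta\sum_{j\in S(t)}A_{ij}\,g(x_j,t_j)-\int_{X\times[0,t]}K(x_i,y)\,g(y,s)\,d\gamma\Big|\to0 .$$
*In particular, $\frac1n\sum_i\sup_t|e_i(t)-u(x_i,t)|\to0$.*

*Proof.* Fix $t$. By (A3), replacing $A_{ij}/\Delta$ by $K(x_i,x_j)/n$ causes an average absolute error of $o(1)$. The resulting sums converge to the integrals by weak convergence. This convergence is uniform in $x_i$ because $K$ is uniformly continuous.

Both terms are nondecreasing in $t$, and the integral is uniformly Lipschitz in $t$. So arbitrarily fine finite grids control the supremum. For the last claim, take $g=1$ and use (A2). □

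By (A2), we also have $\mathrm{vol}(S(t))/\mathrm{vol}([n])\to\ell(t)$ uniformly. Hence a sequence of rankings is balanced exactly when all its limit schedules are.

**Lemma 5.2.** *If $\beta\to\infty$, every limit of stable rankings is a stable schedule.*

*Proof.* By Lemma 5.1, (1) and Markov's inequality, there is $\varepsilon_n\to0$ such that all but $o(n)$ nodes satisfy
$$\sup_t|e_i(t)-u(x_i,t)|+m_i/\beta\le\varepsilon_n .$$
Call these nodes *good*. By (2), they have $-\log\mathbf s_i=u(x_i,t_i)+o(1)$.

Let $\Gamma$ be the support of $\gamma$. Each point of $\Gamma$ is a limit of points $(x_i,t_i)$ of good nodes. Scores are nonincreasing along a stable ranking, so
$$u(x,t)\le u(x',t')\quad\text{whenever }(x,t),(x',t')\in\Gamma\text{ and }t<t'.$$
The projection of $\Gamma$ to $[0,1]$ is closed and has full measure, so it is all of $[0,1]$. Put $\theta(t)=\max\{u(x,t):(x,t)\in\Gamma\}$. For $s<t$ and $(x,t)\in\Gamma$ we have $\theta(s)\le u(x,t)\le\theta(t)$. Thus $\theta$ is nondecreasing, and $u=\theta$ on $\Gamma$ except at countably many times. □

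**Theorem 5.3.** *Let $K$ have zero length.*

*(a) If $K$ is PSD and $\beta\to\infty$, every sequence of stable rankings is balanced. If $K$ is PD, every such sequence is also proportional.*

*(b) If $K$ is not PSD, then DAIM(1) has a sequence of stable rankings with no balanced subsequence.*

*Proof.* Part (a) follows from Lemma 5.2, Lemma 4.2 and Theorem 4.3.

For (b), let $b_i$ be the number of neighbours of $i$ in $B(i)$, and let $a_i=-1/\log(1-1/d_i)=d_i+O(1)$. At $\lambda=1$ the score is $\exp(-b_i/a_i)$. Define
$$H(S)=\sum_{i,j\in S}A_{ij}-\sum_{i\in S}a_i .$$
Then $H(S)\le\sum_{i\in S}(2b_i-a_i)$, with equality when $S$ is a prefix. The set $\{i:2b_i<a_i\}$ minimizes the right side over all $S$, and it is a prefix of the next ranking. So the minimum of $H$ over prefixes never increases during a run.

In a balanced sequence, a prefix $S=S(t)$ with volume fraction $v$ has
$$\sum_{i,j\in S}A_{ij}=\sum_{i\in S}d_ie_i(t)=v\,\mathrm{vol}(S)+o(n\Delta).$$
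Therefore, uniformly over prefixes,
$$H(S)/(n\Delta)=\bar D(v^2-v)+o(1)\ge-\bar D/4+o(1).\tag{4}$$

Since $K$ is continuous and not PSD, and $\mu$ has full support, some continuous $f$ has $\mathcal E(f\mu)<0$. Subtracting the constant $c=\int fD\,d\mu/\bar D$ from $f$ lowers this energy by $c^2\bar D$. So we may assume $\int fD\,d\mu=0$ and, after scaling, $|f|\le1/2$.

By independent sampling, choose sets $S_n$ with $\frac1n\sum_{i\in S_n}\delta_{x_i}\to(\frac12+f)\mu$. Then (A2) and (A3) give
$$H(S_n)/(n\Delta)\to-\bar D/4+\mathcal E(f\mu)<-\bar D/4 .$$
Start DAIM(1) from a ranking with prefix $S_n$. Its outputs violate (4) along every subsequence. □

For two communities with internal densities $p_1,p_2$ and cross density $q$, the PSD condition is $q^2\le p_1p_2$. For three communities, it is not enough that every internal density exceeds every cross density. The matrix with rows $(10,9,1)$, $(9,10,9)$, $(1,9,10)$ has negative determinant.

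### 5.2 The Threshold in λ

**Theorem 5.4.** *If $D$ is not constant and $\beta$ is bounded, no sequence of stable rankings is proportional. In particular, this applies to IMRank.*

*Proof.* Suppose $\gamma^n\to\mu\otimes\mathrm{Leb}$, so that $u(x,t)=t$. Pass to a subsequence with $\beta\to\beta_0<\infty$. Let $Lf(x)=\int K(x,y)f(y)/D(y)\,d\mu(y)$. Picard iteration gives a continuous solution $M\ge1$ of
$$M(\cdot,t)=1+e^{-t}\int_t^1LM(\cdot,s)\,ds .\tag{5}$$
Put $\tilde m_i=M(x_i,t_i)$.

The product in $T_{ij}$ equals $\exp(-e_j(t_i))+O(1/d_j)$. Replacing it by $e^{-t_i}$ changes column $j$ by at most $\sup_t|e_j(t)-t|+O(1/d_j)$ in $\ell_1$ norm. By Lemma 5.1, these changes sum to $o(n)$. Now apply (A2) and Lemma 5.1 with $g=M/D$. Together with (5), this gives $\|\tilde m-\mathbf 1-T\tilde m\|_1=o(n)$. By (1), $\|m-\tilde m\|_1=o(n)$.

So all but $o(n)$ nodes have $\beta\mathbf s_i=F(x_i,t_i)+o(1)$, where $F=e^{-t}(\beta_0+M-1)$. The limit schedule has full support, so stability gives $F(x,t)\ge F(x',t')$ for all $x,x'$ and all $t<t'$. By continuity, $F$ and $M$ do not depend on $x$.

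Then (5) shows that $L1$ is constant. The constant is $\int L1\,d\mu=1$. But at a maximizer $x$ of $D$,
$$L1(x)>\int \frac{K(x,y)}{D(x)}\,d\mu(y)=1,$$
a contradiction. □

Since $d_{\max}\to\infty$, we have $\beta\to\infty$ exactly when $\lambda d_{\max}\to\infty$. Theorems 5.3 and 5.4 therefore give the following.

**Corollary 5.5.** *Let $K$ be PD, of zero length, with $D$ not constant. A sequence of stable rankings is proportional if and only if $\lambda d_{\max}\to\infty$.*

### 5.3 Distance from the Quota

For a block model, define
$$\mathrm{dev}(\sigma)=\max_{k,c}\Big|\,|S(k/n)\cap V_c|-k|V_c|/n\,\Big| .$$
We also consider the *expected graph*. It has weights $A_{ij}=K(x_i,x_j)$ for $i\ne j$ and weighted degrees $d_i$. As in [16], $d_{\max}$ is unweighted, so here it is $n-1$. The estimates (1) and (2) remain valid, because $P_{ij}=O(1/n)$ and the columns of $P$ sum to one.

**Theorem 5.6.** *Let $X$ be finite, let $K$ be PD, and fix $\lambda\in(0,1]$. Uniformly over stable rankings $\sigma$:*

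*(a) in the stochastic block model with $\Delta\gg\log n$, almost surely $\mathrm{dev}(\sigma)=O(n\Delta^{-1/3})$;*

*(b) on the expected graph, $\mathrm{dev}(\sigma)=O(1)$.*

For comparison with (b), a uniformly random ranking of two or more communities deviates by order $\sqrt n$.

*Proof.* Let $\eta=\Delta^{-1/3}$ in (a) and $\eta=1/n$ in (b). Suppose that along a subsequence some stable rankings have deviation $n\delta$ with $\delta/\eta\to\infty$, attained at $k=n\tau$. Put
$$\mu^n_c=\frac{|V_c|}n,\qquad y_c(t)=\frac{|S(t)\cap V_c|}n,\qquad U_c(t)=\frac{(Ky(t))_c}{(K\mu^n)_c}.$$

*Errors are small at scale $\delta$.* We claim that for any choice of $t$, possibly depending on $n$, all but $o(n\delta)$ nodes satisfy
$$|e_i(t)-U_{x_i}(t)|+1/d_i+m_i/\beta=o(\delta).\tag{6}$$
In (b) each term is $O(1/n)$, since $m_i\le1+O(1/n)\sum_jm_j=O(1)$.

In (a) we use [9, Theorem 5.2]. It states that if edges are independent with probabilities at most $d/n$, where $d\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-2}$, for an absolute constant $C$. By Borel–Cantelli, this bound almost surely holds for all large $n$. Applying it to the indicator vectors of $S(t)$ and $[n]$ gives
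$$\sum_i\big(e_i(t)-U_{x_i}(t)\big)^2=O(n/\Delta)=o(n\delta^3).$$
Also $\sum_i(1/d_i+m_i/\beta)=O(n/\Delta)=o(n\delta^2)$. Markov's inequality now gives (6).

*Rescaling.* Let $Y^n(s)=(y(\tau+\delta s)-\tau\mu^n)/\delta$. These paths are 1-Lipschitz up to an additive error $1/(n\delta)\to0$. So a subsequence converges locally uniformly to a path $Y$ on a closed interval $J\ni0$, of length at least one and possibly unbounded. The limit has these properties:

- $Y'(s)$ is a probability vector for almost every $s$, and $\sum_cY_c(s)=s$;
- $Y(s)-s\mu$ is bounded and vanishes at each finite endpoint of $J$;
- $\|Y(0)\|_\infty=1$.

Put $u(c,s)=(KY(s))_c/D(c)$ and $\ell=\sum_cD(c)Y_c/\bar D$. Apply (6) on finite grids, as in Lemma 5.1, and use (2). In each bounded window of $J$, all but $o(n\delta)$ nodes then satisfy
$$\frac{-\log\mathbf s_i-\tau}{\delta}=u\Big(x_i,\frac{t_i-\tau}{\delta}\Big)+o(1).$$
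Give each node mass $1/(n\delta)$. The rescaled points converge to the measure $Y_c'(s)\,ds$, and the exceptional nodes have vanishing mass. The support argument of Lemma 5.2 gives a nondecreasing $\theta$ on $J$ such that, for almost every $s$,
$$u(c,s)=\theta(s)\quad\text{whenever }Y'_c(s)>0 .\tag{7}$$
The proofs of Lemma 4.2 and of (3) are local in time, so they apply with $\gamma_s=Y'(s)$. Hence $\theta'\ge\ell'$. Since $\theta$ is monotone and $\ell$ is Lipschitz, $\theta-\ell$ is nondecreasing.

*Convexity.* Let $\Phi=\mathcal E(Y-\ell\mu)$. The vector $K(Y-\ell\mu)$ has entries $D(c)(u(c,\cdot)-\ell)$ and is orthogonal to $\mu$. By (7),
$$\Phi'=2\sum_cY_c'\,D(c)\,(u(c,\cdot)-\ell)=2\bar D\,\ell'\,(\theta-\ell).$$
So $\Phi$ is convex as a function of $\ell$, which is a bi-Lipschitz reparametrization of $J$. It is also bounded, nonnegative and zero at finite endpoints. Such a function is constant.

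Hence $\theta=\ell$ in the interior of $J$, and (3) gives $Y'=\mu$ almost everywhere. Now (7) applies to every $c$, so $K(Y-\ell\mu)=0$ and $Y=\ell\mu$. Summing coordinates gives $\ell(s)=s$. Thus $Y(0)=0$, a contradiction. □

## 6 BEYOND ZERO LENGTH

The geometric hypothesis of Theorem 5.3 cannot be replaced by any positive bound on the length.

**Theorem 6.1.** *For every $\varepsilon>0$ there are a PD kernel of length less than $\varepsilon$ on the circle, and graphs with this kernel, for which the ranking that goes once around the circle is stable for every $\lambda\in(0,1]$. These rankings are neither proportional nor balanced.*

*Proof.* On $\mathbb R/\mathbb Z$ with uniform measure, let $K(x,y)=\kappa(x-y)$, where
$$\kappa(x)=1+2\sum_{j\ge1}a^j\cos 2\pi jx$$
and $a>0$ is small. This function is positive and has positive Fourier coefficients, so $K$ is PD. We have $D\equiv1$, and the length is at most $\|\kappa'\|_\infty=O(a)$.

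Let $x_i=i/n$ and $\Delta=n/\max\kappa$. Form $C\subseteq[n-1]$ by including each pair $\{c,n-c\}$ independently with probability $\kappa(c/n)/\max\kappa$. Join $i<j$ when $j-i\in C$. The matrix with entries $A_{ij}-\frac\Delta nK(x_i,x_j)$ is circulant. Each of its eigenvalues is a sum of independent bounded centred variables, plus $O(1)$. By Hoeffding's inequality, we can choose $C$ so that all eigenvalues are $O(\sqrt{n\log n})$. This gives (A2) and (A3).

Let $p=1/|C|$. In the identity ranking,
$$r_i=(1-p)^{|C\cap[1,\,i-1]|},\qquad m_i=1+\sum_{c\in C,\ c\le n-i}p\,(1-p)^{|C\cap[c+1,\,c+i-1]|}\,m_{i+c}.$$
The sequence $r_i$ is nonincreasing. Termwise comparison and backward induction give $m_i\ge m_{i+1}$. So the scores are nonincreasing and the ranking is stable.

Every prefix is an arc, so the sequence is not proportional. By the last claim of Theorem 4.3, it is not balanced either. □

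The example does not rely on ties. If we add $1$ and $n-1$ to $C$, the same induction makes the scores strictly decreasing for every $\lambda<1$.

### 6.1 The Peeling Algorithm

A good stable ranking can still be built directly, from the bottom up, in the manner of smallest-last orderings [12].

> **Algorithm 1** Peel(λ)
>
> **Input:** a graph $G$ and $\lambda\in(0,1]$. Set $R=[n]$.
>
> **while** $R\neq\emptyset$: choose $j\in R$ minimizing $\hat{\mathbf s}_j(R)$, taking the largest index among ties. Set $\sigma(j)=|R|$ and remove $j$ from $R$.
>
> **Output:** $\sigma$.

**Theorem 6.2.** *Peel(λ) outputs a stable ranking of DAIM(λ). If $K$ is PSD, of any length, and $\beta\to\infty$, its outputs are balanced. If $K$ is PD, they are also proportional.*

*Proof.* Suppose $j$ is chosen from $R$, and let $i\in R\setminus\{j\}$. By Lemma 3.1,
$$\mathbf s_i\ge\hat{\mathbf s}_i(R)\ge\hat{\mathbf s}_j(R)=\mathbf s_j ,$$
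with equality throughout only if $i<j$. So the output is stable.

Take a limit schedule, with $\Gamma$ and $\theta$ as in Lemma 5.2. Let $(x,t)\in\Gamma$ and $t'>t$, and choose $x'$ with $(x',t')\in\Gamma$. Approximate these two points by good nodes $i$ and $j$, and put $R=S(t_j)$.

Since $\hat m_i(R)\le m_i$, estimate (2) gives $-\log\hat{\mathbf s}_i(R)=e_i(t_j)+o(1)$. The inequality $\hat{\mathbf s}_i(R)\ge\mathbf s_j$ therefore gives
$$u(x,t')\le u(x',t')\le\theta(t').$$
For $\gamma$-almost every $(x,t)$ we also have $u(x,t)=\theta(t)$. Letting $t'\downarrow t$ gives $\partial_tu\le\theta'$, and Theorem 4.3 applies. □

### 6.2 Computational Complexity

The values $m_j$ of removed nodes never change. So all the scores $\hat{\mathbf s}_i(R)$ can be computed with $O(|E|)$ arithmetic operations, where $E$ is the edge set, and Peel uses $O(n|E|)$ in total. For $\lambda=1$, a removal changes only the scores of neighbours, and a heap gives $O(|E|\log n)$.

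## 7 THE COST IN INFLUENCE

Let $\mathrm{Inf}(S)$ be the expected spread of $S$, and let $\mathrm{OPT}(t)$ be its maximum over sets of size $\lfloor tn\rfloor$.

**Theorem 7.1.** *For every kernel $K$ and every proportional sequence of rankings,*
$$\lim_{t\to0}\ \lim_{n\to\infty}\frac{\mathrm{Inf}(S(t))}{\mathrm{OPT}(t)}=\sqrt{\frac{\bar D}{\max D}},$$
*where the inner limit may be read as either a lower or an upper limit.*

*Proof.* Take any seed sets $S$ of size $\lfloor tn\rfloor$, and let $z_i$ be the probability that $i$ is activated. Node $i$ is activated exactly when a backward search from $i$ along live edges reaches $S$ [2, 8].

Compare this search with a branching random walk in which each particle has a Poisson(1) number of children, placed at independent uniform neighbours. The two can be coupled through the first $N$ particles with failure probability $O(N^2/\min_jd_j)$. The total progeny is almost surely finite, and its law does not depend on $n$. The one-step recursion for the branching walk therefore gives, uniformly in $i$,
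$$1-z_i=\mathbf 1[i\notin S]\exp\Big(-\sum_jP_{ji}z_j\Big)+o(1).$$

Pass to a subsequence with $\frac1n\sum_{i\in S}\delta_{x_i}\to y\mu$ and $\frac1n\sum_iz_i\delta_{x_i}\to z\mu$. Then $\int y\,d\mu=t$ and $\mathrm{Inf}(S)/n\to\zeta:=\int z\,d\mu$. Write $Wf(x)=\int W(x,x')f(x')\,d\mu(x')$ and $U=Wz$. By (A2) and (A3), $z=1-(1-y)e^{-U}$. Equivalently,
$$z-U=ye^{-U}-\psi(U),\qquad \psi(v)=e^{-v}-1+v\ge0 .$$
The measure $\pi=D\mu/\bar D$ satisfies $\int Wf\,d\pi=\int f\,d\pi$. Integrating against it gives
$$\int\psi(U)\,d\pi=\int ye^{-U}d\pi=O(t).\tag{8}$$
Here and below, constants depend only on $K$ and $\mu$.

It follows that $\|z-U\|_{L^1(\mu)}=O(t)$, and so $\|U-WU\|_\infty=O(t)$. The operator $W$ multiplies the oscillation $\max f-\min f$ by at most $1-\min W<1$. Hence $U$ has oscillation $O(t)$, and $U=\zeta+O(t)$ everywhere.

Since $\psi(v)\ge v^2/3$ on $[0,1]$, (8) gives $\zeta=O(\sqrt t)$. Expanding (8) then gives
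$$\zeta^2/2=\int y\,d\pi+O(t^{3/2}).$$
A proportional ranking has $y\equiv t$, so $\int y\,d\pi=t$. Every seed set has $\int y\,d\pi\le t\max D/\bar D$. The nodes with the largest $D(x_i)$ attain this bound up to a factor that tends to 1 as $t\to0$, because $D$ is continuous and $\mu$ has full support. □

### 7.1 Comparison with the Reported Experiments

Read as undirected models, all four synthetic settings of [16] have PD connection matrices and unequal expected degrees. So in the large-network limit, DAIM(1/2) is proportional on them from every start, and IMRank is proportional from none. Table 1 evaluates Theorem 7.1 at their parameters.

| Setting in [16] | Mean degree | Largest expected degree | Predicted loss |
|---|---|---|---|
| (1) | 108 | 125 | 7.0% |
| (2) | 78 | 85 | 4.2% |
| (3) | 75 | 87.5 | 7.4% |
| (4) | 70.3 | 80 | 6.3% |

*Table 1: Limiting loss of influence at small budgets.*

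These values are consistent with the loss of at most 10% reported in [16]. The comparison is only indicative, since those networks are small and their baseline is not the optimum. We ran no new experiments.

## 8 CONCLUSION

In a network with discrete communities and a positive definite kernel, DAIM cannot stop at a segregated ranking. The proof has two steps: zero length forces exposures to meet the sorting threshold tangentially, and positive definiteness turns this into proportionality. Neither hypothesis can be dropped, although peeling removes the need for the first.

Several questions remain. We proved the converse in Theorem 5.3 only for $\lambda=1$, and Theorem 5.4 does not cover constant $D$. Theorem 5.6 gives no explicit constants, and we do not know whether its exponent $1/3$ is sharp. The graphs in Theorem 6.1 are circulant, and it is open whether segregated stable rankings also exist for that kernel when edges are independent. Directed networks, bounded or very uneven degrees, and other influence probabilities lie outside our model.
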